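\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\widetilde{Q}}
\begin{document}

\title{\textbf{Optimized quantum $f$-divergences and\\ exact remote state preparation}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sender who knows a mixed state of dimension $d$, and who shares entanglement
with a receiver, wants the receiver to hold that state exactly. She may send one
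prefix-free quantum message, whose length is allowed to be in superposition. In
this paper, I relate the cost of this task to Wilde's optimized quantum
$f$-divergences. For every operator anti-monotone $f$, the divergence bounds from
below a corresponding cost of the message length. Conversely, the optimization
that defines the divergence produces a code that meets this bound, apart from a
header of $O(\log\log d)$ qubits, a repetition index with geometric tails, and the
rounding of negative lengths up to zero. The same construction gives a quantum
version of the one-shot reverse Shannon theorem of Harsha \textit{et al}.\ and of
Li and El Gamal: for a finite ensemble with Holevo information $\chi$, the optimal
expected length lies between $\chi/2$ and $\chi/2+\log(\chi+1)+23$ qubits in every
dimension, and some ensembles require the logarithmic term. It also gives a quantum
Campbell theorem: for each $t>0$, the optimal worst-case exponential length of order
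$t$ is half the sandwiched R\'enyi radius of order $1+t/2$, up to $2\log\log(16d)$
plus a constant depending on $t$.
\end{abstract}

\section{Introduction}

The Shannon entropy has a meaning that involves no limit and no error: to within
one bit, it is the expected length of the best prefix-free description of a single
sample. Mutual information has a meaning of the same kind. Harsha, Jain, McAllester,
and Radhakrishnan \cite{HJMR10} showed that a sender who knows $x$ can make a
receiver output an exact sample from $p(y|x)$, using shared randomness and a message
of expected length $I=I(X;Y)$ plus logarithmic terms. The strong functional
representation lemma of Li and El Gamal \cite{LE18} sharpens the length to
$I+\log(I+1)+O(1)$, which is optimal in general. When long messages are penalized
exponentially, R\'enyi quantities take over. Campbell \cite{C65} discovered this for
source coding, and it has recently been extended to sampling \cite{HAL25,FHAL26}.

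The quantum relative entropy \cite{U62} and the sandwiched R\'enyi relative entropies
\cite{MDSFT13,WWY14} owe their standing mainly to asymptotic theorems, such as those
of \cite{HP91,MO15}. Wilde \cite{W18} placed these quantities in one family by adding
to Petz's $f$-divergence \cite{P86} a maximization over an auxiliary state $\tau$. The
resulting optimized $f$-divergences obey data processing \cite{W18} and admit
recoverability refinements \cite{GW21}. Those works leave two questions unanswered.
Is there a task whose cost is an optimized $f$-divergence for general $f$? And what
does the state $\tau$ do?

A natural candidate is remote state preparation, the quantum counterpart of exact
sampling. The sender knows a state $\rho_x$, and the receiver must end up holding it.
With shared entanglement, many copies, and vanishing error, the cost per copy is the
Holevo information $\chi$ in bits, or $\chi/2$ in qubits
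\cite{BS03,BHLSW05,BDHSW14}. There are also approximate one-shot protocols
\cite{JRS05,BCR11}, and sandwiched R\'enyi quantities appear in the error exponents of
fixed-length protocols \cite{LY24,OYB24}. However, Anshu, Garg, Harrow, and Yao
\cite{AGHY18} proved that the theorem of \cite{HJMR10} has no analogue with classical
messages. They found ensembles of pure states in dimension $d$ with $\chi=O(1)$ for
which every exact one-way protocol sends $\Omega(\log d)$ bits on average. By
teleportation, the obstruction applies to any quantum message whose length is measured.

A quantum message can also have an unmeasured length. Schumacher and Westmoreland
\cite{SW01} developed prefix-free codes of this type and compressed a source without
error to an expected length within one qubit of the entropy of its average state. The
corresponding Campbell theorem is in \cite{BBHZ17}. For mixed signal states, that
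entropy can exceed $\chi$ by an arbitrary amount. Thus the method of \cite{SW01} suits
pure states, and that of \cite{HJMR10,LE18} suits commuting states, but neither reaches
the Holevo information for general ensembles.

In this paper, I treat arbitrary finite-dimensional mixed states. All protocols use
shared entanglement and one prefix-free quantum message of indeterminate length, and
all have zero error. The results are as follows.

\begin{enumerate}
\item Each operator anti-monotone $f$ defines a cost $C_f$ of the message length. For
every code there is a state $\sigma$ such that preparing $\rho$ costs at least the
optimized $f$-divergence $\Q_f(\rho\Vert\sigma)$ (Theorem~\ref{thm:converse}).
Conversely, for every $f$ and $\sigma$ there is a code whose ideal lengths cost at most
$\Q_f(\rho\Vert\sigma)$. Its actual length exceeds the positive part of the ideal length
by at most $2\log\log(16d)+12$ qubits and the description of a repetition index
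(Theorem~\ref{thm:main}). For non-negative $f$ satisfying a growth condition, the two
bounds agree up to a factor polylogarithmic in $d$ (Corollary~\ref{cor:match}).

\item For a finite ensemble, the optimal expected length $L$ satisfies
\begin{equation}
\tfrac12\chi\leq L\leq\tfrac12\chi+\log(\chi+1)+23,
\end{equation}
whatever the dimension (Theorem~\ref{thm:mean}). As a function of $\chi$, the upper
bound is optimal up to the additive constant (Proposition~\ref{prop:tight}). It implies
a direct sum theorem for one-way communication under product distributions, with no
increase of the error (Corollary~\ref{cor:direct}).

\item For $t>0$, the optimal worst-case Campbell length of order $t$ is half the
sandwiched R\'enyi radius of order $1+t/2$, up to $2\log\log(16d)$ plus a constant
depending on $t$ (Theorem~\ref{thm:campbell}). Every order in $(1,\infty)$ thus acquires
a one-shot, zero-error meaning.
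\end{enumerate}

The proof identifies the role of $\tau$: it selects the encoder. Its spectral projections
split $\rho$ into pieces, and the first-order optimality condition for $\tau$ says how
many qubits each piece needs on each eigenspace of $\sigma$. The lengths for different
eigenspaces are sent in superposition, and the receiver erases the record of the length
unitarily.

Several ingredients come from earlier work. I use random isometries and nets as in remote
state preparation and superdense coding of quantum states \cite{BHLSW05,HHL04}, and
repeated trials as in \cite{JRS05}. The shared state is a variant of an embezzling state
\cite{vDH03}. Such states absorb fluctuations of entanglement in \cite{BDHSW14,BCR11}, and
the flattening of spectra by an ancilla appears in \cite{AJMSY16}. For the expected length,
the relevant random variable is a rounded log-likelihood ratio of the Nussbaum--Szko\l a
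distributions \cite{NS09}.

Section~\ref{sec:def} defines the codes and their cost, and Section~\ref{sec:converse}
derives the lower bound from data processing. Section~\ref{sec:codes} builds a code from a
decomposition of a state, and Section~\ref{sec:main} obtains a good decomposition from the
optimized $f$-divergence. Section~\ref{sec:examples} treats the expected and exponential
lengths. Section~\ref{sec:conclusion} lists what remains open.

\section{Exact remote state preparation and its cost}

\label{sec:def}Hilbert spaces are finite-dimensional, random variables other than the
random matrices in Section~\ref{sec:codes} take finitely many values, logarithms are to
base two, and $y^+=\max\{y,0\}$. Throughout, $f:(0,\infty)\to\mathbb{R}$ is operator
anti-monotone and non-constant, and
\begin{equation}
g(x)\equiv f(1/x).
\end{equation}
Then $g$ is operator monotone, and in particular it is increasing and concave.

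\begin{definition}
[Optimized quantum $f$-divergence \cite{W18}]Let $\rho$ be a state. For positive definite
operators with spectral decompositions $Y=\sum_i\mu_i|\phi_i\rangle\langle\phi_i|$ and
$\tau=\sum_j\nu_j|\psi_j\rangle\langle\psi_j|$, set
\begin{equation}
\Q_f(\rho\Vert Y;\tau)\equiv\sum_{i,j}g(\nu_j/\mu_i)\,|\langle\phi_i|\rho^{1/2}|\psi_j\rangle|^2,
\qquad
\Q_f(\rho\Vert Y)\equiv\sup_{\tau>0,\ \Tr\{\tau\}\leq1}\Q_f(\rho\Vert Y;\tau).
\label{eq:Q}
\end{equation}
If $Y\geq0$ is singular, one replaces its zero eigenvalues by $\varepsilon$ and takes a
further supremum over $\varepsilon>0$.
\end{definition}

We need three facts from \cite[Sections~2--4]{W18}. First, $\Q_f$ does not increase when a
quantum channel acts on both arguments. Second, $Y_1\leq Y_2$ implies
$\Q_f(\rho\Vert Y_1)\geq\Q_f(\rho\Vert Y_2)$. Third,
\begin{equation}
\Q_{-\log}(\rho\Vert\sigma)=D(\rho\Vert\sigma),\qquad
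\Q_{(\cdot)^{-s}}(\rho\Vert\sigma)=2^{s\widetilde D_\alpha(\rho\Vert\sigma)}
\quad\text{for }s=\frac{\alpha-1}{\alpha},\ \alpha\in(1,\infty).
\label{eq:Q-examples}
\end{equation}
Here $D(\rho\Vert\sigma)=\Tr\{\rho(\log\rho-\log\sigma)\}$ and
$\widetilde D_\alpha(\rho\Vert\sigma)=\frac1{\alpha-1}\log\Tr\{(\sigma^{-s/2}\rho\sigma^{-s/2})^\alpha\}$.
Both are infinite unless $\operatorname{supp}(\rho)\subseteq\operatorname{supp}(\sigma)$.

\begin{definition}
[Code]\label{def:code}Let $\mathcal S$ be a set of states of a system $S$. A code for
$\mathcal S$ consists of
\begin{enumerate}
\item a state $\omega_{AB}$ shared by the sender $A$ and the receiver $B$;
\item a message system $M$ with a length observable $N$, whose eigenvalues are
non-negative integers and which obeys the Kraft inequality $\Tr\{2^{-N}\}\leq1$;
\item a decoding channel $\mathcal D_{MB\to S}$;
\item for each $\rho\in\mathcal S$, an encoding channel $\mathcal E^\rho_{A\to M}$ such that
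$\theta^\rho_{MB}\equiv\mathcal E^\rho(\omega_{AB})$ satisfies $\mathcal D(\theta^\rho_{MB})=\rho$.
\end{enumerate}
We write $N_\rho$ for a random variable whose law is that of $N$ in the state $\theta^\rho$.
\end{definition}

The Kraft inequality says that an eigenbasis of $N$ can be labelled by a prefix-free set of
binary strings of the indicated lengths. Messages of this form can be concatenated without
measuring their lengths \cite{SW01}. The protocol never measures $N$, and only the encoder
depends on $\rho$. An inequality $N_\rho\leq Z$ will mean that the two random variables can
be coupled so that it holds surely.

\begin{remark}
\label{rem:union}Any $r$ codes can be merged into one in which the sender chooses which of them
to use, at the price of $\lceil\log r\rceil$ additional qubits. The parties share all $r$ states,
and the message space is the direct sum of the $r$ message spaces.
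\end{remark}

\begin{definition}
[$f$-cost]The $f$-cost of a real random variable $K$ is
\begin{equation}
C_f(K)\equiv\sup\left\{\E[g(X)]:X>0,\ \E[4^{-K}X]\leq1\right\},
\label{eq:cost}
\end{equation}
where $X$ ranges over random variables jointly distributed with $K$.
\end{definition}

Since $g$ is concave, it suffices to take $X$ to be a function of $K$. If $K$ has law $p$, then
the substitution $\tau_k=4^{-k}p(k)X(k)$ shows that $C_f(K)$ is the classical optimized
$f$-divergence \cite[Section~6]{W18} between $p(k)$ and $4^{-k}p(k)$. The base four reflects
superdense coding. It is immediate that $K\leq K'$ implies $C_f(K)\leq C_f(K')$. The Jensen and
H\"older inequalities, together with their equality cases, give
\begin{equation}
C_{-\log}(K)=2\,\E[K],\qquad
C_{(\cdot)^{-s}}(K)=\left(\E\big[4^{(\alpha-1)K}\big]\right)^{1/\alpha},
\label{eq:cost-examples}
\end{equation}
with $s$ and $\alpha$ as in \eqref{eq:Q-examples}. So the $f$-cost includes the expected length
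and all positive exponential moments of the length.

\section{Lower bound from data processing}

\label{sec:converse}We start from a standard inequality. For $\theta_{MB}\geq0$ and $\pi_M>0$,
\begin{equation}
\theta_{MB}\leq\Tr\{\pi\}\;\pi_M^{-1}\otimes\theta_B.
\label{eq:basic}
\end{equation}
To verify it, write a vector as $v=\sum_i|i\rangle\otimes v_i$ in an eigenbasis of $\pi$. The
triangle inequality and $\langle i|\theta|i\rangle\leq\theta_B$ give
$\Vert\theta^{1/2}v\Vert\leq\sum_i\Vert\theta_B^{1/2}v_i\Vert$. The Cauchy--Schwarz inequality,
weighted by the eigenvalues of $\pi$, then gives \eqref{eq:basic}.

\begin{theorem}
[Lower bound]\label{thm:converse}For every code for a set $\mathcal S$, there is a state
$\sigma$ such that, for all $\rho\in\mathcal S$ and all operator anti-monotone $f$,
\begin{equation}
C_f(N_\rho)\geq\Q_f(\rho\Vert\sigma).
\end{equation}
\end{theorem}

\begin{proof}
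Restrict $B$ to the support of $\omega_B$. Set $\pi=2^{-N}/\Tr\{2^{-N}\}$,
$\Sigma=\pi\otimes\omega_B$, and $\sigma=\mathcal D(\Sigma)$. Fix $\rho$ and write
$\theta=\theta^\rho$. The encoder does not act on $B$, so $\theta_B=\omega_B$. Hence
\eqref{eq:basic} and the Kraft inequality give $\theta\leq\pi^{-2}\Sigma\leq4^N\Sigma$, and therefore
\begin{equation}
\theta^{1/2}(4^N\Sigma)^{-1}\theta^{1/2}\leq I.
\end{equation}
Let $\{|\phi_i\rangle\}$ be a common eigenbasis of $\Sigma$ and $N$, with eigenvalues $\mu_i$ and
$n_i$. Let $\tau=\sum_j\nu_j|\psi_j\rangle\langle\psi_j|>0$ have trace at most one. Draw $(i,j)$
with probability $|\langle\phi_i|\theta^{1/2}|\psi_j\rangle|^2$ and put $X=\nu_j/\mu_i$. Then $n_i$
has the law of $N_\rho$, and
\begin{equation}
\E[4^{-n_i}X]=\Tr\{\tau\,\theta^{1/2}(4^N\Sigma)^{-1}\theta^{1/2}\}\leq1.
\end{equation}
It follows that $\Q_f(\theta\Vert\Sigma;\tau)=\E[g(X)]\leq C_f(N_\rho)$. Take the supremum over
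$\tau$ and apply data processing under $\mathcal D$.
\end{proof}

\section{Codes from decompositions of a state}

\label{sec:codes}In this section we fix an operator on $\mathcal H_S$ of the form
\begin{equation}
\hat\sigma=\sum_{a=0}^{a^*}2^{-a}P_a,\qquad\Tr\{\hat\sigma\}\leq1,
\label{eq:dyadic}
\end{equation}
where the $P_a$ are mutually orthogonal projections, possibly zero, that sum to $I$. We also fix a
finite set $\mathcal K\subset\mathbb Z$ and a \textit{profile} $n:\mathcal K\to\{0,1,2,\ldots\}$.

The construction has two steps. We first find one isometry for each label $k\in\mathcal K$, which
splits off $n(k)$ qubits, so that what remains is dominated by a fixed state. We then apply these
isometries in superposition. It is important that the constant in the first step does not grow with
the dimension or with the number of labels.

\begin{proposition}
[Simultaneous decoupling]\label{prop:decouple}There are states $\gamma_G$ and $\omega_B>0$ and
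isometries $V_k:\mathcal H_S\otimes\mathcal H_G\to\mathcal H_{M_k}\otimes\mathcal H_B$, with
$\dim\mathcal H_{M_k}=2^{n(k)}$, such that
\begin{equation}
\sum_{k\in\mathcal K}\Tr_{M_k}\{V_k(X_k\otimes\gamma)V_k^\dag\}\leq64\,\omega_B
\label{eq:decouple}
\end{equation}
for every family $(X_k)_k$ of operators that commute with all $P_a$ and satisfy
\begin{equation}
0\leq X_k\leq4^{n(k)}\hat\sigma,\qquad\sum_k\Tr\{X_k\}\leq1.
\label{eq:family}
\end{equation}
\end{proposition}

\begin{proof}
\textbf{Construction.} Let $n^*=\max_kn(k)$ and $\Lambda=a^*+n^*+1$, and let $m$ be a large
integer. Take spaces $G_l$ and $B_u$ of dimensions $m2^l$ and $m2^u$, and define
\begin{equation}
\gamma=\frac1\Lambda\bigoplus_{l=n^*}^{n^*+\Lambda-1}\frac{I_{G_l}}{m2^l},\qquad
\omega=\frac1{2\Lambda}\bigoplus_{u=0}^{2\Lambda-1}\frac{I_{B_u}}{m2^u}.
\end{equation}
The space $\mathcal H_S\otimes\mathcal H_G$ is the direct sum of the subspaces
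$T_r=\bigoplus_{a+l=r}P_a\mathcal H_S\otimes G_l$. These vanish unless $n^*\leq r\leq2\Lambda-2$,
and $\dim T_r\leq m2^r\Tr\{\hat\sigma\}\leq m2^r$.

For each $k$ and $u$, embed $T_{u+n(k)}$ into $\mathcal H_{M_k}\otimes B_u$, which has dimension
$m2^{u+n(k)}$, and then apply a Haar-random unitary $U_{k,u}$. Choose these unitaries independently.
The direct sum over $u$ covers every non-zero $T_r$ and defines the isometry $V_k$.

Given a family as in the statement, put $x_k=\hat\sigma^{-1}X_k$. Let $x_{k,u}$ be the restriction of
$x_k\otimes I_G$ to $T_{u+n(k)}$, extended by zero to $\mathcal H_{M_k}\otimes B_u$. Then
\begin{equation}
0\leq x_{k,u}\leq4^{n(k)}I,\qquad\Tr\{x_{k,u}\}\leq m2^{u+n(k)}\Tr\{X_k\}.
\label{eq:xku}
\end{equation}
On $T_r$, the operator $\hat\sigma\otimes\gamma$ equals the scalar $1/(\Lambda m2^r)$. So the left side
of \eqref{eq:decouple} is
\begin{equation}
\bigoplus_u\frac{Z_u}{\Lambda m2^u},\qquad
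Z_u\equiv\sum_k2^{-n(k)}\Tr_{M_k}\{U_{k,u}x_{k,u}U_{k,u}^\dag\}.
\end{equation}
It suffices to find unitaries for which $\Vert Z_u\Vert_\infty\leq32$ for all $u$ and all families.

\medskip\noindent\textbf{One family.} Fix the family, the index $u$, and a unit vector $v\in B_u$. Write
$\Delta=m2^u$ and $q_k=2^{n(k)}$. Then
\begin{equation}
\langle v|Z_u|v\rangle=\sum_kq_k^{-1}\Tr\{W_k^\dag x_{k,u}W_k\},
\end{equation}
where the $W_k=U_{k,u}^\dag(I\otimes|v\rangle)$ are independent Haar-random isometries from
$\mathbb C^{q_k}$ to $\mathbb C^{q_k\Delta}$.

Let $\Gamma_k$ be a $q_k\Delta\times q_k$ matrix of independent centered complex Gaussians of variance
$1/(q_k\Delta)$. Its polar isometry is Haar distributed and independent of $|\Gamma_k|$, so we may take
$\Gamma_k=W_k|\Gamma_k|$. Since $\E[|\Gamma_k|^2]=I$, the conditional expectation of
$\Tr\{\Gamma_k^\dag x_{k,u}\Gamma_k\}$ given $W_k$ is $\Tr\{W_k^\dag x_{k,u}W_k\}$. Jensen's inequality
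now gives
\begin{align}
\E\exp\left(\frac{\Delta}{2q_k}\Tr\{W_k^\dag x_{k,u}W_k\}\right)
&\leq\E\exp\left(\frac{\Delta}{2q_k}\Tr\{\Gamma_k^\dag x_{k,u}\Gamma_k\}\right)
=\det\left(I-\frac{x_{k,u}}{2q_k^2}\right)^{-q_k}\\
&\leq\exp\left(\Tr\{x_{k,u}\}/q_k\right)\leq\exp\left(\Delta\Tr\{X_k\}\right).
\end{align}
The second line uses \eqref{eq:xku} and $(1-y)^{-1}\leq e^{2y}$ for $0\leq y\leq1/2$. Multiplying over
$k$ yields $\E\exp(\frac\Delta2\langle v|Z_u|v\rangle)\leq e^\Delta$. By Markov's inequality,
\begin{equation}
\Pr\{\langle v|Z_u|v\rangle>12\}\leq e^{-5\Delta}.
\end{equation}
The unit sphere of $B_u$ has a $1/4$-net with at most $9^{2\Delta}$ points, and $\Vert Z_u\Vert_\infty$
is at most twice the maximum of $\langle v|Z_u|v\rangle$ over such a net
\cite[Lemmas~5.2 and~5.4]{V12}. Hence
\begin{equation}
\Pr\{\Vert Z_u\Vert_\infty>24\}\leq(81e^{-5})^\Delta\leq e^{-m/2}.
\end{equation}

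\medskip\noindent\textbf{All families.} The allowed tuples $(x_k)_k$ form a compact set that does not
depend on $m$. Choose a finite subset $\mathcal F$ such that every allowed tuple is within distance one of
$\mathcal F$ in the norm $\sum_k\Vert x_k\Vert_\infty$. Each map $2^{-n(k)}\Tr_{M_k}$ is a contraction in
operator norm, so moving to the nearby tuple changes $Z_u$ by at most one in norm.

Take $m$ so large that $2\Lambda|\mathcal F|e^{-m/2}<1$. By the union bound, some choice of unitaries has
$\Vert Z_u\Vert_\infty\leq24$ for all $u$ and all tuples in $\mathcal F$. For that choice,
$\Vert Z_u\Vert_\infty\leq25$ for all $u$ and all allowed tuples.
\end{proof}

\begin{definition}
[Fitting decomposition]Let $\rho=\sum_b\rho_b$ be a decomposition of a state into finitely many positive
semi-definite operators indexed by integers. It \textit{fits} the profile $n$ if, whenever
$P_a\rho_bP_a\neq0$,
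\begin{equation}
a-b\in\mathcal K\qquad\text{and}\qquad2^aP_a\rho_bP_a\leq4^{n(a-b)}I.
\label{eq:fit}
\end{equation}
Its \textit{label} is the random variable $\kappa=a-b$, where $(a,b)$ is drawn with probability
$\Tr\{P_a\rho_b\}$.
\end{definition}

Condition \eqref{eq:fit} involves only the diagonal blocks $P_a\rho_bP_a$. Nevertheless, the next
proposition reproduces all of $\rho$, including its coherences between the eigenspaces of $\hat\sigma$.

\begin{proposition}
[Coding]\label{prop:code}Let $w:\mathcal K\to(0,1]$ satisfy $\sum_kw(k)\leq1$. There are a shared state,
a length observable, and a decoder, depending only on $\hat\sigma$, $n$, and $w$, with the following
property. For every state $\rho$ with a decomposition that fits $n$, some encoder prepares $\rho$ exactly
with
\begin{equation}
N_\rho\leq n(\kappa)+\log\frac1{w(\kappa)}+2\log J+3.
\label{eq:length}
\end{equation}
Here $\kappa$ is the label of the decomposition, and $J$ is an independent positive integer random variable
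satisfying
\begin{equation}
\Pr\{J>j\}\leq(63/64)^j\qquad(j=0,1,2,\ldots).
\label{eq:J}
\end{equation}
\end{proposition}

\begin{proof}
Take $\gamma$, $\omega$, and $V_k$ from Proposition~\ref{prop:decouple}, and purify the two states to
$|\gamma\rangle_{GG'}$ and $|\omega\rangle_{AB}$, with $A$ isomorphic to $B$. Let
$\mathcal H_{M'}=\bigoplus_k\mathcal H_{M_k}$. The map
\begin{equation}
V:\ \sum_k|k\rangle\otimes|\varphi_k\rangle_{SG}\ \longmapsto\ \bigoplus_kV_k|\varphi_k\rangle
\end{equation}
is an isometry into $\mathcal H_{M'}\otimes\mathcal H_B$.

Choose vectors $|\xi_b\rangle_{SR}$ that purify the operators $\rho_b$ and have mutually orthogonal
supports on $R$. Set $\xi_b=0$ for indices that do not occur. For $k\in\mathcal K$, define
\begin{equation}
|\zeta_k\rangle=\sum_aP_a|\xi_{a-k}\rangle,\qquad
X_k=\Tr_R\{|\zeta_k\rangle\langle\zeta_k|\}=\sum_aP_a\rho_{a-k}P_a.
\end{equation}
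The $X_k$ commute with all $P_a$ and have $\Tr\{X_k\}=\Pr\{\kappa=k\}$. By \eqref{eq:fit}, they satisfy
\eqref{eq:family}. Consider the unit vector
\begin{equation}
|\Psi\rangle_{M'BRG'}=V\sum_k|k\rangle|\zeta_k\rangle_{SR}|\gamma\rangle_{GG'}.
\end{equation}

\medskip\noindent\textbf{Decoding.} Suppose that the receiver holds the systems $M'B$ of $\Psi$. He applies a
channel that inverts $V$ on its range and discards $G$, which leaves
\begin{equation}
\sum_k|k\rangle|\zeta_k\rangle=\sum_{a,b}|a-b\rangle\otimes P_a|\xi_b\rangle.
\end{equation}
He then applies the isometry $\sum_{k,a}|a-k\rangle\langle k|\otimes P_a$ and obtains
\begin{equation}
\sum_{a,b}|b\rangle\otimes P_a|\xi_b\rangle=\sum_b|b\rangle\otimes|\xi_b\rangle.
\end{equation}
The first register no longer depends on $a$, and the state of $S$ is $\sum_b\rho_b=\rho$. None of these
operations depends on $\rho$.

\medskip\noindent\textbf{Encoding.} The subspaces $\mathcal H_{M_k}$ are mutually orthogonal, so $\Psi_B$ is
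the left side of \eqref{eq:decouple}. Thus $\Psi_B\leq64\,\omega_B$. Since $\omega_B>0$, we can write
$|\Psi\rangle=8(T\otimes I_B)|\omega\rangle_{AB}$ for an operator $T$ from $A$ to $M'RG'$. In Schmidt bases,
the transpose of $T^\dag T$ is $\omega_B^{-1/2}\Psi_B\omega_B^{-1/2}/64\leq I$. Therefore $T$ is a Kraus
operator of a measurement on $A$. Its outcome has probability $1/64$ and leaves exactly the state $\Psi$.

The parties share $d=\dim\mathcal H_S$ copies of $\omega_{AB}$, and the sender tries them in turn. If her
first success is on copy $j$, she sends $j$ and $M'$, and the receiver decodes with the $j$th copy of $B$. If
all trials fail, she prepares $\rho$ herself and sends it. The output is $\rho$ in every case.

\medskip\noindent\textbf{Lengths.} The message space is $(\mathbb C^d\otimes\mathcal H_{M'})\oplus\mathcal H_S$.
Assign the length $n(k)+\lceil\log(4j^2/w(k))\rceil$ to $|j\rangle\otimes\mathcal H_{M_k}$, and the length
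$\lceil\log d\rceil+1$ to $\mathcal H_S$. Then
\begin{equation}
\Tr\{2^{-N}\}\leq\sum_{j,k}\frac{w(k)}{4j^2}+\frac12\leq1.
\end{equation}
Let $J$ be the index of the first success, with $J=d+1$ if there is none. It satisfies \eqref{eq:J}. Given
$J=j\leq d$, the subspace with label $k$ has probability $\Tr\{X_k\}$, and \eqref{eq:length} follows. If
$J=d+1$, the length is at most $2\log J+3$, so \eqref{eq:length} holds with an independently drawn $\kappa$.
\end{proof}

\section{Achieving the optimized $f$-divergence}

\label{sec:main}It remains to find a decomposition that fits an inexpensive profile. We use L\"owner's
representation in the following form: there is a finite positive measure $\mu$ on $[0,1]$ such that
\begin{equation}
g(x)=g(1)+\int\frac{x-1}{(1-u)x+u}\,d\mu(u),\qquad
g'(x)=\int\frac{d\mu(u)}{((1-u)x+u)^2}.
\label{eq:loewner}
\end{equation}
This is the usual resolvent representation \cite[Section~V.4]{B97}, with the pole written as $-u/(1-u)$ and
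the linear term placed at $u=1$. Since $g$ is non-constant, $g'>0$. The second formula also shows that
\begin{equation}
g'(x)/4\leq g'(y)\leq g'(x)\qquad\text{for }x\leq y\leq2x.
\label{eq:doubling}
\end{equation}

\begin{proposition}
[Decomposition from the optimal $\tau$]\label{prop:tau}Let $\rho$ be a state in dimension $d$, and let
$\hat\sigma$ be as in \eqref{eq:dyadic}. Let $\tau=\sum_j\nu_j|\psi_j\rangle\langle\psi_j|$ maximize
$\Q_f(\rho\Vert\hat\sigma;\tau)$ over the compact convex set
\begin{equation}
\mathcal T=\{\tau:\tau\geq I/(8d),\ \Tr\{\tau\}=1/4\}.
\end{equation}
Draw $(a,j)$ with probability $\Vert P_a\rho^{1/2}\psi_j\Vert^2$, and define
\begin{equation}
X=2^a\nu_j,\qquad\lambda=\E[Xg'(X)],\qquad K=\frac12\log\frac{\lambda}{g'(X)}.
\end{equation}
Let $\Pi_b$ be the spectral projection of $\tau$ for the interval $(2^{-b-1},2^{-b}]$, and set
$\rho_b=\rho^{1/2}\Pi_b\rho^{1/2}$. Then
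\begin{equation}
C_f(K)\leq\Q_f(\rho\Vert4\hat\sigma)\qquad\text{and}\qquad
2^aP_a\rho_bP_a\leq\frac{16\lambda}{g'(2^{a-b})}\,I\quad\text{for all }a,b.
\label{eq:tau-claims}
\end{equation}
\end{proposition}

\begin{proof}
Let $X'>0$ be a function of $K$ with $\E[4^{-K}X']\leq1$. This constraint reads
$\E[g'(X)X']\leq\E[g'(X)X]$. By concavity,
\begin{equation}
\E[g(X')]\leq\E[g(X)]+\E[g'(X)(X'-X)]\leq\E[g(X)]=\Q_f(\rho\Vert4\hat\sigma;4\tau).
\end{equation}
Since $4\tau$ is a state, the first claim follows.

For the second claim, put $T_a=2^{a/2}P_a\rho^{1/2}$ and $R_{a,u}=((1-u)2^a\tau+uI)^{-1}$. The function being
maximized is
\begin{equation}
\Q_f(\rho\Vert\hat\sigma;\tau)=\sum_a\Tr\{\rho^{1/2}P_a\rho^{1/2}g(2^a\tau)\}.
\end{equation}
By \eqref{eq:loewner} and the resolvent identity, the derivative of $g(2^a\tau)$ in a Hermitian direction $H$
is $2^a\int R_{a,u}HR_{a,u}\,d\mu(u)$. Differentiation under the integral is justified because the resolvents
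are bounded uniformly in $u$ near $\tau$. The gradient is therefore
\begin{equation}
\nabla=\sum_a\int R_{a,u}T_a^\dag T_aR_{a,u}\,d\mu(u)\geq0,\qquad\Tr\{\nabla\tau\}=\E[Xg'(X)]=\lambda.
\end{equation}
Optimality of $\tau$ gives $\Tr\{\nabla\tau'\}\leq\lambda$ for all $\tau'\in\mathcal T$. Choosing
$\tau'=I/(8d)+|v\rangle\langle v|/8$ for unit vectors $v$ shows that $\nabla\leq8\lambda I$. In particular, for
every $a$ and every vector $v$,
\begin{equation}
\int\Vert T_aR_{a,u}v\Vert^2\,d\mu(u)\leq8\lambda\Vert v\Vert^2.
\label{eq:kkt}
\end{equation}

Now let $v$ be a unit vector in the range of $\Pi_b$. Put $x=2^{a-b}$ and $v'=2^b\tau v$, so that
$\Vert v'\Vert\leq1$. By the definition of $R_{a,u}$,
\begin{equation}
T_av=(1-u)x\;T_aR_{a,u}v'+u\;T_aR_{a,u}v.
\end{equation}
Thus $T_av/((1-u)x+u)$ is a convex combination of $T_aR_{a,u}v'$ and $T_aR_{a,u}v$, which implies
\begin{equation}
\frac{\Vert T_av\Vert^2}{((1-u)x+u)^2}\leq\Vert T_aR_{a,u}v'\Vert^2+\Vert T_aR_{a,u}v\Vert^2.
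\end{equation}
Integrating and using \eqref{eq:loewner} and \eqref{eq:kkt}, we get $g'(x)\Vert T_av\Vert^2\leq16\lambda$. Hence
$\Vert T_a\Pi_b\Vert_\infty^2\leq16\lambda/g'(x)$. The second claim follows because
$2^aP_a\rho_bP_a=(T_a\Pi_b)(T_a\Pi_b)^\dag$.
\end{proof}

Combining Propositions~\ref{prop:code} and~\ref{prop:tau} gives the counterpart of
Theorem~\ref{thm:converse}.

\begin{theorem}
[Achievability]\label{thm:main}Let $f$ be a non-constant operator anti-monotone function on $(0,\infty)$, and
let $\sigma$ be a state in dimension $d$. There is a code for the set of all states in dimension $d$ such that,
for every $\rho$,
\begin{equation}
N_\rho\leq K^++2\log\log(16d)+2\log J+12,\qquad C_f(K)\leq\Q_f(\rho\Vert\sigma).
\label{eq:main}
\end{equation}
Here the ideal length $K$ is a real random variable depending on $\rho$, and $J$ is independent of $K$ and
satisfies \eqref{eq:J}.
\end{theorem}

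\begin{proof}
Obtain $\hat\sigma$ by rounding the eigenvalues of $(\sigma+I/d)/2$ down to powers of two. With
$h=\lceil\log(8d)\rceil\geq3$, it has the form \eqref{eq:dyadic} with $a^*=h$, and $4\hat\sigma\geq\sigma$. Let
$\mathcal K=\{-h,\ldots,h\}$ and $w(k)=1/(2h+1)$. For each integer $\ell$, define a profile by
\begin{equation}
n_\ell(k)=\min\{h,(\ell+\eta(k))^+\},\qquad\eta(k)=\left\lceil-\tfrac12\log g'(2^k)\right\rceil.
\end{equation}
By \eqref{eq:doubling}, $\eta$ is non-decreasing and $\eta(h)-\eta(-h)\leq2h$. The profile is identically zero
for $\ell\leq-\eta(h)$, and identically $h$ for $\ell\geq h-\eta(-h)$. So there are at most $3h+1$ distinct
profiles. Apply Proposition~\ref{prop:code} to each of them, and merge the codes as in Remark~\ref{rem:union}.
The shared state, length observable, and decoder depend only on $f$ and $\sigma$.

Given $\rho$, take $X$, $\lambda$, $K$, and $(\rho_b)_b$ from Proposition~\ref{prop:tau}. Then
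\begin{equation}
C_f(K)\leq\Q_f(\rho\Vert4\hat\sigma)\leq\Q_f(\rho\Vert\sigma).
\end{equation}
The indices $b$ that occur lie in $\{0,\ldots,h\}$, so $a-b\in\mathcal K$. Set
$\ell=\lceil\frac12\log(16\lambda)\rceil$. The decomposition fits $n_\ell$, by \eqref{eq:tau-claims} and the
trivial bound $2^aP_a\rho_bP_a\leq4^hI$. The sender uses the code for this profile.

We realize the label as $\kappa=a-b$, where $b$ is the index with $\nu_j\in(2^{-b-1},2^{-b}]$. Then
$X\leq2^\kappa\leq2X$, and \eqref{eq:doubling} gives
\begin{equation}
n_\ell(\kappa)\leq\left(\frac12\log\frac{64\lambda}{g'(X)}+2\right)^+\leq K^++5.
\end{equation}
Finally, $\lceil\log(3h+1)\rceil+\log(2h+1)\leq2\log h+4$ for $h\geq3$, and $h\leq\log(16d)$. Inserting these
bounds into \eqref{eq:length} proves \eqref{eq:main}.
\end{proof}

Under two assumptions on $f$, the correction terms can be absorbed into the cost.

\begin{corollary}
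[Matching bounds]\label{cor:match}Let $s\in(0,1)$. Suppose, in addition, that $f\geq0$ and that
$f(x/c)\leq c^sf(x)$ for all $x>0$ and $c\geq1$. Then the code of Theorem~\ref{thm:main} satisfies
\begin{equation}
C_f(N_\rho)\leq c_s\,(\log(16d))^{4s}\;\Q_f(\rho\Vert\sigma)
\end{equation}
for every $\rho$, where $c_s$ depends only on $s$.
\end{corollary}

\begin{proof}
Extend $g$ continuously to zero, so that $g(0)\geq0$. Allowing $X\geq0$ in \eqref{eq:cost} does not change the
supremum. Suppose that $\E[4^{-K^+}X]\leq1$, and split $X$ as $X_1=X1_{\{K>0\}}$ and $X_2=X1_{\{K\leq0\}}$. Then
$g(X)\leq g(X_1)+g(X_2)$, while $\E[4^{-K}X_1]\leq1$ and $\E[X_2]\leq1$. Therefore
\begin{equation}
C_f(K^+)\leq C_f(K)+g(1)\leq2\,\Q_f(\rho\Vert\sigma).
\label{eq:plus}
\end{equation}
The last step uses $g(1)\leq\Q_f(\rho\Vert\sigma)$, which is data processing under the trace.

Let $Z=2\log\log(16d)+2\log J+12$, and suppose now that $\E[4^{-K^+-Z}X]\leq1$. Define
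$W=\max\{1,\E[4^{-K^+}X\,|\,Z]\}$, so that $\E[4^{-Z}W]\leq2$. The growth condition and the independence of $K$
and $Z$ give
\begin{equation}
\E[g(X)\,|\,Z]\leq W^s\,\E[g(X/W)\,|\,Z]\leq W^sC_f(K^+).
\end{equation}
By H\"older's inequality,
\begin{equation}
\E[W^s]\leq2^s\left(\E\big[4^{Zs/(1-s)}\big]\right)^{1-s}
=2^{25s}(\log(16d))^{4s}\left(\E\big[J^{4s/(1-s)}\big]\right)^{1-s}.
\end{equation}
By \eqref{eq:J}, the last moment is bounded in terms of $s$ alone. Since $C_f(N_\rho)\leq C_f(K^++Z)$, the claim
follows from \eqref{eq:plus}.
\end{proof}

The assumptions hold for $f(x)=f_0(x^s)$ whenever $f_0$ is non-negative, non-constant, and operator
anti-monotone. Examples are $x^{-s}$, $\log(1+x^{-s})$, and $1/(x^s+c)$ with $c>0$.

\section{Examples of costs}

\label{sec:examples}

\subsection{Expected length and the quantum relative entropy}

For $f=-\log$, the supremum in \eqref{eq:Q} is approached as $\tau\to\rho$. A single profile then serves every
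state, and the dependence on the dimension disappears.

\begin{theorem}
[Expected length]\label{thm:mean}The following hold in every finite dimension.
\begin{enumerate}
\item For every state $\sigma$, there is a code for all states $\rho$ with
$\operatorname{supp}(\rho)\subseteq\operatorname{supp}(\sigma)$ such that
\begin{equation}
\E[N_\rho]\leq\tfrac12D(\rho\Vert\sigma)+2\log(D(\rho\Vert\sigma)+6)+20.
\end{equation}
\item Let $\{p(x),\rho_x\}$ be a finite ensemble with Holevo information
$\chi=\min_\sigma\sum_xp(x)D(\rho_x\Vert\sigma)$. The infimum $L$ of $\sum_xp(x)\E[N_{\rho_x}]$ over all codes
satisfies
\begin{equation}
\tfrac12\chi\leq L\leq\tfrac12\chi+\log(\chi+1)+23.
\label{eq:mean}
\end{equation}
The same holds if the averages over $x$ in the definitions of $\chi$ and $L$ are both replaced by maxima.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds follow from Theorem~\ref{thm:converse}, \eqref{eq:Q-examples}, and \eqref{eq:cost-examples}.

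For the upper bounds, restrict to the support of $\sigma$, and obtain $\hat\sigma$ by rounding the eigenvalues
of $\sigma$ down to powers of two. Let $b^*=\lceil\log d\rceil$, $\mathcal K=\{-b^*,\ldots,a^*\}$, and
$n(k)=\lceil k^+/2\rceil$. Given $\rho$, let $\Pi_b$ be its spectral projection for $(2^{-b-1},2^{-b}]$ if
$0\leq b<b^*$, and for $[0,2^{-b^*}]$ if $b=b^*$. The operators $\rho_b=\rho\Pi_b\leq2^{-b}\Pi_b$ form a
decomposition that fits $n$.

The operator $\hat\rho=\sum_b2^{-b}\Pi_b\leq2\rho+I/d$ has trace at most three. Non-negativity of the relative
entropy gives $\Tr\{\rho\log\hat\rho\}\leq\Tr\{\rho\log\rho\}+\log3$. Writing $D=D(\rho\Vert\sigma)$, we find
\begin{align}
\E[\kappa]&=\Tr\{\rho(\log\hat\rho-\log\hat\sigma)\}\leq D+\log3+1\leq D+3,\\
\E[2^{-\kappa}]&=\sum_{a,b}2^{b-a}\Tr\{P_a\rho_b\}\leq\sum_{a,b}2^{-a}\Tr\{P_a\Pi_b\}\leq1.
\end{align}
By Jensen's inequality, $\E[(-\kappa)^+]\leq\E[\log(1+2^{-\kappa})]\leq1$. It follows that
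$\E[\kappa^+]\leq D+4$ and $\E[|\kappa|]\leq D+5$. Also $\E[\log J]\leq\log\E[J]\leq6$. So
Proposition~\ref{prop:code} gives, for any admissible $w$,
\begin{equation}
\E[N_\rho]\leq\tfrac12D+17.5+\E[\log(1/w(\kappa))].
\label{eq:mean-w}
\end{equation}

For the first claim, take $w(k)=\frac14(1+|k|)^{-2}$. By Jensen's inequality, the last term in
\eqref{eq:mean-w} is at most $2+2\log(D+6)$.

For the second claim, we may assume that all $p(x)$ are positive. Let $\sigma$ attain the minimum defining
$\chi$, so that its support contains that of every $\rho_x$. Put $c=\chi+5$ and take
\begin{equation}
w(k)=\frac1{2(c+1)}\left(\frac c{c+1}\right)^{|k|}.
\end{equation}
The last term in \eqref{eq:mean-w} is then at most $1+\log(\chi+6)+\frac{D+5}{\chi+5}\log e$. The resulting
bound is affine and increasing in $D$. Averaging or maximizing over $x$ therefore gives at most
$\frac12\chi+\log(\chi+6)+20$, which implies \eqref{eq:mean}.
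\end{proof}

Li and El Gamal showed that their logarithmic term is necessary for classical protocols \cite{LE18}.
Entanglement and superposed lengths do not remove it for the codes of Definition~\ref{def:code}.

\begin{proposition}
[Optimality of the logarithmic term]\label{prop:tight}For every integer $\chi\geq7$, there is an ensemble of
commuting states with Holevo information $\chi$ for which
\begin{equation}
L\geq\tfrac12\chi+\log(\chi+1)-6.
\end{equation}
\end{proposition}

\begin{proof}
Let $m=\chi-1$ and $d=m4^m$. Choose disjoint sets $\mathcal Z_1,\ldots,\mathcal Z_m\subset\mathbb Z_d$ with
$|\mathcal Z_l|=4^{m-l}$. Let $E_l^x$ project onto the basis vectors indexed by $\mathcal Z_l+x$. For $x$ uniform
in $\mathbb Z_d$, set
\begin{equation}
\rho_x=\frac1m\sum_{l=1}^m\frac{E_l^x}{4^{m-l}},\qquad\text{and note that}\qquad
\frac1d\sum_xE_l^x=\frac{4^{-l}}mI.
\end{equation}
The average state is $I/d$, so the Holevo information is $\frac1m\sum_l2l=m+1=\chi$.

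Fix a code and a projection $\Pi$ on $M$ of rank at most $2^j$, where $j\geq0$ is an integer. We claim that
\begin{equation}
p_\Pi\equiv\frac1d\sum_x\Tr\{\Pi\theta^{\rho_x}\}\leq\frac{j+2}m.
\label{eq:claim}
\end{equation}
Let $U$ be an isometric extension of the decoder, and let $|\theta^x\rangle$ purify $\theta^{\rho_x}$. Define
\begin{equation}
|\Phi\rangle=\frac1{\sqrt d}\sum_x|x\rangle\otimes U|\theta^x\rangle,\qquad
|\Phi'\rangle=\frac1{\sqrt d}\sum_x|x\rangle\otimes U\Pi|\theta^x\rangle,\qquad
F_l=\sum_x|x\rangle\langle x|\otimes E_l^x.
\end{equation}
The $F_l$ are mutually orthogonal projections. Since the code is exact, $\sum_lF_l\Phi=\Phi$ and
$\Vert F_l\Phi\Vert^2=1/m$.

Applying \eqref{eq:basic} on the range of $\Pi$ gives $\Pi\theta^{\rho_x}\Pi\leq2^j\,\Pi\otimes\omega_B$. The
right side does not depend on $x$ and has trace at most $4^j$. Hence $y_l\equiv\Vert F_l\Phi'\Vert$ satisfies
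$y_l^2\leq4^{j-l}/m$. Since $p_\Pi=\langle\Phi|\Phi'\rangle=\Vert\Phi'\Vert^2$,
\begin{equation}
p_\Pi=2\langle\Phi|\Phi'\rangle-\Vert\Phi'\Vert^2
\leq\sum_{l=1}^m\left(\frac{2y_l}{\sqrt m}-y_l^2\right)
\leq\frac1m\sum_{l\geq1}\min\{1,2^{j+1-l}\}=\frac{j+2}m.
\end{equation}
This proves \eqref{eq:claim}.

List the eigenvalues of $N$, with multiplicity, as $n_1\leq n_2\leq\cdots$. For $0\leq j\leq m-3$,
\eqref{eq:claim} shows that $\dim\mathcal H_M>2^j$ and that the length is at least $n_{2^j}$ with probability at
least $(m-2-j)/m$. The expected length is therefore at least $\frac1m\sum_{j=0}^{m-3}n_{2^j}$.

Grouping the indices into the intervals $(2^{j-1},2^j]$, the Kraft inequality gives
$\sum_{j=0}^{m-3}2^{j-1-n_{2^j}}\leq1$. By the inequality of arithmetic and geometric means,
\begin{equation}
\frac1m\sum_{j=0}^{m-3}n_{2^j}\geq\frac{m-2}m\left(\frac{m-5}2+\log(m-2)\right)
\geq\frac{m-7}2+\log(m-2)-1.
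\end{equation}
For $m\geq6$ we have $m-2\geq(\chi+1)/2$, and the proposition follows.
\end{proof}

\subsection{A direct sum theorem}

Direct sum problems were a main motivation for \cite{HJMR10} and \cite{AGHY18}. Because our codes are exact, the
standard argument goes through without increasing the error.

Consider a relation on finite sets. The sender receives $x$, the receiver receives an independent $y$, and he must
output an answer that is valid for $(x,y)$. A protocol has a shared state, a length observable, and encoders as in
Definition~\ref{def:code}. The receiver answers by measuring $MB$ in a way that depends on his input. Let $L_n$ be
the infimum of the expected length over protocols that solve $n$ independent instances, each with average error at
most $\varepsilon$.

\begin{corollary}
[Direct sum]\label{cor:direct}For every such relation, product input distribution, attainable error
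$\varepsilon\geq0$, and $n\geq1$,
\begin{equation}
L_1\leq\frac{L_n}n+\log\left(\frac{2L_n}n+1\right)+23.
\end{equation}
\end{corollary}

\begin{proof}
Take an $n$-instance protocol of expected length $L'$. With the identity as decoder, it is a code for the states of
$MB$ that it produces. So \eqref{eq:mean} gives $I(X_1\cdots X_n;MB)\leq2L'$. Since the $X_i$ are independent, the
chain rule and data processing give an index $i$ with $I(X_i;MB)\leq2L'/n$.

Let $\rho_x$ be the state of $MB$ conditioned on $X_i=x$. A receiver holding $\rho_x$ can sample his other $n-1$
inputs himself and solve instance $i$ with average error at most $\varepsilon$. Now prepare $\rho_x$ with the code of
Theorem~\ref{thm:mean}, and let $L'$ tend to $L_n$.
\end{proof}

\subsection{Exponential length and the sandwiched R\'enyi relative entropy}

For a non-empty set $\mathcal S$ of states, define the optimal Campbell length of order $t>0$ and the sandwiched
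R\'enyi radius by
\begin{equation}
\mathcal L_t(\mathcal S)\equiv\inf_{\text{codes}}\ \sup_{\rho\in\mathcal S}\frac1t\log\E\big[2^{tN_\rho}\big],\qquad
\widetilde\chi_\alpha(\mathcal S)\equiv\inf_\sigma\sup_{\rho\in\mathcal S}\widetilde D_\alpha(\rho\Vert\sigma).
\end{equation}

\begin{theorem}
[Quantum Campbell theorem for mixed states]\label{thm:campbell}Let $t>0$ and $\alpha=1+t/2$. There is a constant
$c'_t$ such that every non-empty set $\mathcal S$ of states in dimension $d$ satisfies
\begin{equation}
\tfrac12\widetilde\chi_\alpha(\mathcal S)\leq\mathcal L_t(\mathcal S)
\leq\tfrac12\widetilde\chi_\alpha(\mathcal S)+2\log\log(16d)+c'_t.
\label{eq:campbell}
\end{equation}
If $\mathcal S$ is finite and $\mathcal S^{\otimes n}$ is the set of $n$-fold tensor products of its elements, then
\begin{equation}
\mathcal L_t(\mathcal S^{\otimes n})=\tfrac n2\widetilde\chi_\alpha(\mathcal S)+O(\log n).
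\end{equation}
\end{theorem}

\begin{proof}
Take $f(x)=x^{-s}$ with $s=(\alpha-1)/\alpha$. By \eqref{eq:Q-examples} and \eqref{eq:cost-examples},
\begin{equation}
\frac1{2s}\log C_f(N_\rho)=\frac1t\log\E\big[2^{tN_\rho}\big],\qquad
\frac1{2s}\log\Q_f(\rho\Vert\sigma)=\frac12\widetilde D_\alpha(\rho\Vert\sigma).
\end{equation}
So \eqref{eq:campbell} follows from Theorem~\ref{thm:converse} and Corollary~\ref{cor:match}. For finite
$\mathcal S$ and $\alpha>1$, the radius is the sandwiched R\'enyi capacity of a classical--quantum channel, and
$\widetilde\chi_\alpha(\mathcal S^{\otimes n})=n\widetilde\chi_\alpha(\mathcal S)$ \cite{WWY14,B13,MO17}. Applying
\eqref{eq:campbell} in dimension $d^n$ completes the proof.
\end{proof}

\begin{remark}
The construction also locates Petz's divergence. The code of Theorem~\ref{thm:mean} decomposes $\rho$ along its own
spectral projections, which amounts to fixing $\tau=\rho$. For $\alpha>1$, its label satisfies
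\begin{equation}
\E\big[2^{(\alpha-1)\kappa}\big]=\Tr\{\hat\sigma^{1-\alpha}\rho\hat\rho^{\alpha-1}\}
\geq\Tr\{\rho^\alpha\sigma^{1-\alpha}\}.
\end{equation}
The right side is the Petz--R\'enyi quasi-entropy. It is the optimization over $\tau$ that changes the decomposition
and lowers the cost to the sandwiched value.
\end{remark}

\section{Conclusion}

\label{sec:conclusion}Optimized quantum $f$-divergences bound the cost of preparing a known mixed state exactly with
shared entanglement and one quantum message of indeterminate length. Data processing gives the lower bound, and the
maximization over $\tau$ gives a code that meets it up to the corrections in Theorem~\ref{thm:main}. For the expected
length, the outcome is a quantum version of the theorems of \cite{HJMR10,LE18} with an optimal logarithmic term. For
exponential lengths, it is a one-shot, zero-error interpretation of the sandwiched R\'enyi relative entropies of all
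finite orders above one.

Several questions remain. I have not proved matching bounds for the orders $\alpha\in[1/2,1)$, where the passage from
$K$ to $K^+$ matters, or for $\alpha=\infty$, where the repetition index matters. I do not know whether the
$\log\log d$ term in Theorem~\ref{thm:main} can be replaced by one that depends only on the ideal length. The isometries
are obtained by a random argument, and the shared entanglement is finite but not economical, so explicit constructions
would be valuable. Finally, the sender here knows the state and can therefore repeat a failed trial. It would be
interesting to determine the corresponding exact one-way cost for a channel with an unknown quantum input, and to compare
it with the optimized $f$-mutual information of a channel proposed in \cite{W18}.

\end{document}
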